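\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hF}{\widehat{\mathcal{F}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sx}{\mathsf{x}}
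\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Relaxed control of G-SDEs and projective determinacy]{A Smooth Relaxed Control Problem Driven by G-Brownian Motion that Has a Minimizer if and only if Projective Determinacy Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We construct a two-dimensional control problem with smooth, bounded, computable data and a nonconvex cost. Its noise is additive and degenerate, and is any linear component of a $G$-Brownian motion whose variance is uncertain. An optimal relaxed control, progressive for the universal filtration, exists if and only if projective determinacy holds, although each single prior has an optimal control without any additional axiom. Under projective determinacy, the initial states from which a minimizer exists form a non-projective set and encode the truth of every sentence of second order arithmetic.
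\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

This paper asks what it takes for a control problem under model ambiguity to have a solution. An investor who cannot estimate the volatility of an asset works with a whole family of models and ranks her decisions by their worst expected cost. Suppose that she can find a best decision in each model separately. She would like to conclude that some decision is best against the family, at least when the family is compact and the data are smooth. We show that, for one such problem, this conclusion is equivalent to a strong axiom of set theory.

The standard setting for uncertain volatility is the $G$-expectation of Peng \cite{Pe}. It is tied to the quasi-sure analysis of Denis and Martini \cite{DM} by a theorem of Denis, Hu and Peng \cite{DHP}, which represents it as an upper expectation over a weakly compact family $\cP$ of priors. The priors may be mutually singular, and Soner, Touzi and Zhang \cite{STZ} introduced a universal filtration $\mathbb F^{\cP}$ in which they can be handled together.

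Given a controlled $G$-SDE with solution $X^u$, one minimizes
\begin{equation}\label{intro-J}
J(u)=\sup_{\PP\in\cP}J^{\PP}(u),\qquad
J^{\PP}(u)=\E^{\PP}\Big[\int_0^T f(t,X^u_t,u_t)\,dt+h(X^u_T)\Big].
\end{equation}
Optimality conditions for such problems are known; see for instance \cite{HJ}. For a single prior, existence is classically obtained by passing to measure-valued, or relaxed, controls and letting the probability space vary \cite{ENJ}. On a fixed space an optimal control can fail to exist \cite{WZ}. Redjil and Choutri \cite{RC} posed the existence problem for \eqref{intro-J} in the class $\cR$ of $\mathbb F^{\cP}$-progressive relaxed controls. They proposed to obtain a minimizer of $J$ from minimizers of the individual $J^{\PP}$ and the compactness of $\cP$.

Elsewhere in robust optimization, existence theorems often use axioms beyond the usual system ZFC. Convex problems are treated with medial limits \cite{Nu,BKN}, which exist under the continuum hypothesis \cite{Me}. For nonconvex problems in discrete time, Yu \cite{Yu} assumes analytic determinacy, and Carassus and Ferhoune \cite{CF} assume projective determinacy (PD). Determinacy is a sufficient condition in these two works, and it serves to handle Borel or projective data. One might expect it to be irrelevant when the data are smooth.

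Our main result, Theorem \ref{main}, shows otherwise. Let $\beta$ be a linear component of the $G$-Brownian motion whose variance is uncertain; there is one whenever $G$ is nonlinear. We construct one system
\[
dZ_t=\alpha(t)u_t\,dt+\sigma_0(t)\,d\beta_t,\qquad dM_t=g(t,Z_t)\,dt,\qquad u_t\in[-1,1],
\]
started at the origin, with costs $f(t,Z_t)$ and $h(M_T)$. All five functions are smooth, bounded and computable. We prove in ZFC that
\[
\inf_{\mu\in\cR}J(\mu)=\min_{\mu\in\cR}J^{\PP}(\mu)=0\quad\text{for every }\PP\in\cP,
\]
and that
\[
J\text{ has a minimizer in }\cR\quad\Longleftrightarrow\quad\text{PD holds.}
\]
By theorems of Martin, Steel and Woodin, the minimizer therefore exists if there are infinitely many Woodin cardinals, and its existence gives inner models with any finite number of them. Neither the continuum hypothesis nor medial limits suffice. Other initial states of the same system encode all sentences of second order arithmetic. Under PD the set of initial states admitting a minimizer is consequently not projective. It cannot then be described by any criterion that quantifies only over points of Polish spaces, such as continuous functions or Borel probability measures. For linear $G$ and compact action sets, the corresponding set is always analytic (Proposition \ref{linear}).

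A false sentence gives an initial state with no minimizer, provably in ZFC. Thus the existence assertion of \cite[Theorem 4.2]{RC} does not hold as stated. The argument there refutes the hypothesis that $J\ge\inf J+\ep$ throughout $\cR$, which leaves attainment open.

The proof has two parts. We first turn a game in which the controller and nature alternately choose real numbers into a smooth control problem. Nature moves by choosing the volatility. The vanishing of a continuous cost is only a closed condition, but the requirement that the control be adapted and measurable lets us impose an arbitrary analytic winning condition. This step uses Tsirelson's example \cite{Ts}, in the discrete form studied by Yor \cite{Yo}; see \cite{WZ,CR} for equations without strong solutions in classical control. We then choose a game in which the controller must decide projective statements and defend her answers. It combines the usual game semantics of quantifiers with the idea of the truth-telling game of Gitman and Hamkins \cite{GH}. The difficulty is that the controller can randomize, while nature can only reply measurably, so a false answer need not be refutable. We resolve this by an induction in which the optimal control itself supplies nature's measurable replies. For related links between games and measurable uniformization see Zoble \cite{Zo}, and for the coding of projective sets in physical models see Clarke-Doane \cite{CD}. We know of no earlier control problem with continuous data whose solvability has large cardinal strength.

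Section 2 contains the facts we need about $G$-expectation, projective sets and games. Section 3 describes the admissible controls. In Section 4 we state the main theorem, construct the system and give the proof.

\section{Preliminaries}

We work in ZFC and write $\N=\{1,2,\dots\}$. A property holds almost surely if it holds outside a measurable null set.

\subsection{G-expectation and its dual representation}
Let $\Omega$ be the space of continuous paths $\R_+\to\R^d$ starting at $0$. Let $B$ be the canonical process, $(\F_t)$ its raw filtration, and $\F_t^+=\bigcap_{s>t}\F_s$. Fix a nonempty compact set $\Gamma\subset\R^{d\times d}$ and put
\[
G(S)=\tfrac12\sup_{\theta\in\Gamma}\operatorname{tr}(\theta\theta^*S)
\]
for symmetric matrices $S$. Let $\cP$ be the weak closure of the set of laws of $\int_0^\cdot\theta_t\,dW_t$, where $W$ is a $d$-dimensional Brownian motion and $\theta$ is $\Gamma$-valued and progressive for the filtration of $W$. By \cite{DHP}, $\cP$ is weakly compact, and Peng's $G$-expectation is given on $L^1_G(\Omega)$ by
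\begin{equation}\label{dual}
\widehat\E[\xi]=\sup_{\PP\in\cP}\E^{\PP}[\xi].
\end{equation}
We use \eqref{dual} as the definition of $\widehat\E[\xi]$ for every bounded $\xi$ that is measurable for the completion of each $\PP\in\cP$.

The function $G$ is linear exactly when $\theta\theta^*$ is constant on $\Gamma$, and then $\cP$ is a singleton. Otherwise some $\mathbf e\in\R^d$ satisfies the following condition.
\begin{itemize}
\item[(G)] There are $\underline\theta,\overline\theta\in\Gamma$ such that $\underline a:=|\underline\theta^*\mathbf e|^2<\overline a:=|\overline\theta^*\mathbf e|^2$.
\end{itemize}
When (G) holds we write $\beta=\mathbf e\cdot B$. The gap $\overline a-\underline a$ may be arbitrarily small, and $\underline a=0$ is allowed.

A \emph{scenario} consists of a Brownian motion $W$, an independent variable $\zeta$ uniform on some cube $[0,1]^m$, and a $\Gamma$-valued process $\theta$ that is progressive for the completed filtration $\cG_t=\sigma(\zeta,W_s:s\le t)$. The law of a scenario is the law of $\int_0^\cdot\theta_t\,dW_t$. We regard functions on $\Omega$ as random variables of the scenario by evaluating them at this integral.

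\begin{lemma}\label{scenario}
The law of every scenario belongs to $\cP$.
\end{lemma}

\begin{proof}
We may take $\theta$ to be a nonanticipative Borel functional of $(\zeta,W)$. Let $W'$ be a Brownian motion and $\ep>0$. Realize $\zeta$ as a Borel function of $W'_\ep$, and $W$ as $W'_{\ep+\cdot}-W'_\ep$. The integrand that equals a fixed $\theta'\in\Gamma$ before time $\ep$ and $\theta_{t-\ep}$ afterwards is progressive for the filtration of $W'$. Its integral is $\theta'W'_{t\wedge\ep}+\int_0^{(t-\ep)^+}\theta_s\,dW_s$. As $\ep\to0$, its law converges to the law of the scenario.
\end{proof}

\subsection{Projective sets and determinacy}
Let $\cC=\{0,1\}^{\N}$, and write $0$ for its zero sequence. The projective subsets of Polish spaces are those obtained from Borel sets by finitely many projections and complementations. One projection gives the analytic sets. A set or map is universally measurable if it is measurable for the completion of every Borel probability. Compositions of universally measurable maps are universally measurable.

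By a \emph{formula of rank $n$} we mean an expression
\[
\varphi(x_1,\dots,x_m)\;=\;Q_1y_1\cdots Q_ny_n\;R(x_1,\dots,x_m,y_1,\dots,y_n).
\]
Here the variables range over $\cC$, each $Q_i$ is $\exists$ or $\forall$, and $R$ is arithmetical, that is, it quantifies over integers only. Formulas of rank $0$ define Borel sets. The negation $\neg\varphi$ is the formula of the same rank obtained by interchanging $\exists$ and $\forall$ and negating $R$. Every sentence of second order arithmetic can be put effectively in this form. The projective subsets of $\cC$ are exactly the sets defined by a formula with a parameter in $\cC$.

Fix a computable list $\varphi_0,\varphi_1,\dots$ of the formulas with no free variable other than $x$. Let $\langle j,x\rangle\in\cC$ consist of $j$ zeros, a one, and then the digits of $x$. Every $q\ne0$ in $\cC$ has this form for a unique pair $(j,x)$. We call $q=\langle j,x\rangle$ \emph{true} if $\varphi_j(x)$ holds.

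Given $S\subset\N^{\N}$, let two players alternately choose integers, the first player winning if the resulting sequence lies in $S$. \emph{Projective determinacy} states that one of them has a winning strategy whenever $S$ is projective. Code integer sequences and strategies by points of $\cC$. For each formula $\psi(x,y)$, the statement ``the game with payoff $\{y:\psi(x,y)\}$ is determined'' is then a formula $\varphi_j(x)$, with $j$ computable from $\psi$. If $\mathsf D$ is the computably enumerable set of these indices, then
\begin{equation}\label{PD}
\text{PD}\quad\Longleftrightarrow\quad\varphi_j(x)\text{ holds for all }j\in\mathsf D\text{ and }x\in\cC.
\end{equation}

We use the following known results.
\begin{itemize}
\item[(F1)] Analytic sets are universally measurable. An analytic subset $S$ of a Polish space $Y$ is the projection of a $G_\delta$ set $H\subset Y\times\cC$. For any such $H$ there is a universally measurable $w:Y\to\cC$ with $(y,w(y))\in H$ for all $y\in S$. See \cite[14.3, 18.1, 21.10]{Ke}.
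\item[(F2)] Under PD, every projective set is universally measurable, and every projective relation contains the graph of a function with the same domain whose graph is projective \cite[38.17 and \S39]{Ke}.
\item[(F3)] PD holds if there are infinitely many Woodin cardinals \cite{MS}. It implies that for each $n$ there is an inner model with $n$ Woodin cardinals \cite{MSW}. It fails in G\"odel's constructible universe $L$, where the generalized continuum hypothesis holds \cite{Je}.
\end{itemize}

\subsection{Games with real moves}
Our control problem will simulate a game of the following kind. A \emph{play} is a sequence $p=(p_1,p_2,\dots)\in\cC^{\N}$. The controller makes the odd moves and nature makes the even ones. The controller wins if $p$ lies in a given analytic set $A$. A \emph{measurable strategy} is a sequence of universally measurable maps giving $p_k$ in terms of $(p_1,\dots,p_{k-1})$, for odd $k$. It \emph{wins} $A$ if every play that follows it lies in $A$.

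A control may use the noise to randomize its moves, so we also need a weaker notion. For a probability $\lambda$ on $\cC^{\N}$, let $\lambda|_k$ be the law of the first $k$ moves.

\begin{definition}\label{inlaw}
A \emph{strategy in law} is a nonempty set $\cL$ of Borel probabilities on $\cC^{\N}$ with the following properties, for every $\lambda\in\cL$ and every even $k$.
\begin{itemize}
\item[(L1)] For each Borel probability kernel $\kappa$ from $\cC^{k-1}$ to $\cC$, there is $\lambda'\in\cL$ with $\lambda'|_k=\lambda|_{k-1}\otimes\kappa$.
\item[(L2)] For each Borel probability $\nu$ on $\cC$, there is a Borel family $(\lambda_x)_{x\in\cC}$ of probabilities such that $\int\lambda_x\,\nu(dx)\in\cL$ and, for $\nu$-almost every $x$,
\[
\lambda_x\in\cL\qquad\text{and}\qquad\lambda_x|_k=\lambda|_{k-1}\otimes\delta_x.
\]
\end{itemize}
It \emph{wins} $A$ if $\lambda(A)=1$ for every $\lambda\in\cL$.
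\end{definition}

Property (L1) lets nature change one of its moves without altering the past. Property (L2) says that the controller responds to a move in the same way whether it was fixed in advance or drawn at random.

\section{The space of relaxed controls}

We use the filtration and the controls of \cite{RC}. For $\PP\in\cP$, let $\F_t^{\PP}$ be generated by $\F_t^+$ and the subsets of the $\PP$-null sets of $\F_t^+$. Let $\mathcal N_{\cP}$ be the class of polar sets, those negligible for every $\PP\in\cP$. The universal filtration $\mathbb F^{\cP}=(\hF_t)$ is
\[
\hF_t=\bigcap_{\PP\in\cP}\big(\F_t^{\PP}\vee\mathcal N_{\cP}\big).
\]

\begin{definition}
Let $U$ be a compact metric space. A \emph{relaxed control} is an $\mathbb F^{\cP}$-progressively measurable process $(\mu_t)_{t\le T}$ with values in the probability measures on $U$. A \emph{strict control} is an $\mathbb F^{\cP}$-progressively measurable process with values in $U$. The two classes are denoted by $\cR$ and $\U$. We identify $u\in\U$ with the relaxed control $\delta_{u_t}$.
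\end{definition}

The first part of the next lemma will be used to construct controls. The second will let nature react to a given control.

\begin{lemma}\label{local}
\begin{enumerate}[\rm(i)]
\item A universally measurable function of countably many $\F_t$-measurable real random variables is $\hF_t$-measurable.
\item Let $E\in\hF_t$ and $\PP\in\cP$. There is $\overline E\in\F_t^+$ such that $E\triangle\overline E$ is negligible for every $\PP'\in\cP$ that agrees with $\PP$ on $\F_t^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Such a function is measurable for the completion of $(\F_t,\PP)$, hence for $\F_t^{\PP}$, for every $\PP$.

(ii) Consider the sets $E$ for which $E\triangle\overline E\subset N\cup N'$ for some $\overline E,N\in\F_t^+$ with $\PP(N)=0$ and some polar set $N'$. They form a $\sigma$-algebra containing $\F_t^{\PP}\vee\mathcal N_{\cP}$. Both $N$ and $N'$ are negligible for $\PP'$.
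\end{proof}

\section{G-relaxed stochastic optimal control}

For $\mu\in\cR$, consider the $G$-SDE
\begin{equation}\label{gsde}
dX_t=\int_Ub(t,X_t,a)\mu_t(da)\,dt+\int_U\gamma(t,X_t,a)\mu_t(da)\,d\langle B\rangle_t+\sigma(t,X_t)\,dB_t
\end{equation}
with $X_0=\sx$, and the performance functional $J(\mu)=\sup_{\PP\in\cP}J^{\PP}(\mu)$, where
\[
J^{\PP}(\mu)=\E^{\PP}\Big[\int_0^T\!\!\int_Uf(t,X_t,a)\mu_t(da)\,dt+h(X_T)\Big].
\]

\noindent{\bf Assumptions} (those of \cite{RC}).
\begin{itemize}
\item[(H1)] The coefficients $b,\gamma,\sigma$ are bounded and continuous, and are Lipschitz in the state, uniformly in the other variables.
\item[(H2)] The costs $f,h$ are bounded and continuous.
\end{itemize}

Call an initial state $\sx$ \emph{solvable} if $J$ attains its infimum over $\cR$. For comparison, we first record what happens without ambiguity.

\begin{proposition}\label{linear}
Suppose that $G$ is linear, $U$ is compact, and {\rm(H1)}, {\rm(H2)} hold. Then the set of solvable initial states is analytic.
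\end{proposition}

\begin{proof}
Here $\cP=\{\PP\}$. Modulo null sets, $\cR$ is a Polish space for convergence in $dt\otimes\PP$-measure. Let $(\sx^n,\mu^n)\to(\sx,\mu)$, and let $X^n,X$ be the corresponding solutions. The integrals of $b(t,X_t,\cdot)$, $\gamma(t,X_t,\cdot)$ and $f(t,X_t,\cdot)$ against $\mu^n_t-\mu_t$ are bounded and tend to $0$ in measure. Doob's and Gronwall's inequalities give $\E^{\PP}[\sup_t|X^n_t-X_t|^2]\to0$, and the costs converge. So $J$ is continuous in $(\sx,\mu)$, and $V(\sx)=\inf_\mu J(\sx,\mu)$ is upper semicontinuous. The solvable set is the projection of the Borel set $\{J=V\}$.
\end{proof}

From now on $T=3$, $U=[-1,1]$, and we consider systems $X=(Z,M)$ in $\R^2$ of the form
\begin{equation}\label{system}
\begin{gathered}
dZ_t=\alpha(t)\int_Ua\,\mu_t(da)\,dt+\sigma_0(t)\,d\beta_t,\qquad dM_t=g(t,Z_t)\,dt,\\
J(\mu)=\widehat\E\Big[\int_0^Tf(t,Z_t)\,dt+h(M_T)\Big].
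\end{gathered}
\end{equation}
We write $C_b^\infty$ for the smooth functions that are bounded together with each derivative. Data of this class satisfy (H1) and (H2), with $\gamma=0$. In \cite{RC} the state has the same dimension as $B$; for $d\ge2$ this is arranged by adding idle coordinates. A function is \emph{computable} if an algorithm approximates it, locally uniformly, to any prescribed accuracy. The following theorem is our main result.

\begin{theorem}\label{main}
There are computable functions $\alpha,\sigma_0,g,f,h$ of class $C_b^\infty$, with $f,h\ge0$, and a continuous injection $q\mapsto\sx(q)$ of $\cC$ into $\R^2$, with $\sx(0)=0$, such that problem \eqref{system} has the following properties whenever {\rm(G)} holds.
\begin{enumerate}[\rm(i)]
\item From every initial state $\sx(q)$ and for every $\PP\in\cP$,
\[
\inf_{u\in\U}J(u)=\inf_{\mu\in\cR}J(\mu)=\min_{u\in\U}J^{\PP}(u)=0.
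\]
\item The origin is solvable if and only if {\rm PD} holds.
\item The state $\sx(\langle j,x\rangle)$ is solvable if and only if {\rm PD} and $\varphi_j(x)$ both hold. The point $\sx(\langle j,0\rangle)$ has rational coordinates, computable from $j$.
\end{enumerate}
From a solvable state the minimum is attained by a strict control.
\end{theorem}

\begin{corollary}\label{cor}
Assume {\rm(G)} and consider the problem of Theorem \ref{main}.
\begin{enumerate}[\rm(i)]
\item The origin is solvable if there are infinitely many Woodin cardinals. If it is solvable, there are inner models with any finite number of Woodin cardinals. It is not solvable in $L$.
\item Under {\rm PD}, the set of solvable initial states is not projective.
\item It is a theorem of {\rm ZFC} that some rational initial state is not solvable, although every $J^{\PP}$ has a minimizer from that state.
\end{enumerate}
\end{corollary}

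\begin{proof}
Part (i) follows from (F3). For (iii), take a false sentence $\varphi_j$. For (ii), write a projective set $S\subset\cC$ as $\{y:\varphi_j(x\oplus y)\}$, where $x$ is a parameter and $\oplus$ interleaves digits. Under PD, $S$ is the preimage of the solvable set under the continuous map $y\mapsto\sx(\langle j,x\oplus y\rangle)$. If the solvable set belonged to some level of the projective hierarchy, every projective set would belong to that level. But the hierarchy is strict \cite[\S37]{Ke}.
\end{proof}

\begin{remark}
The drift in \eqref{system} is affine in the control and the costs do not contain the control, so the usual convexity condition on velocities holds. The costs are not convex in the state, and $M$ carries no noise. We make no claim about uniformly elliptic systems, or about weak formulations in which the probability space may be enlarged. The optimal controls obtained from PD are universally measurable, and we do not claim that they are Borel.
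\end{remark}

A relaxed control and its barycenter $u_t=\int a\,\mu_t(da)$ give the same state and the same cost in \eqref{system}. It therefore suffices to consider strict controls. Since $\sigma_0$ is smooth, we may define
\[
Y_t:=\int_0^t\sigma_0\,d\beta=\sigma_0(t)\beta_t-\int_0^t\sigma_0'(s)\beta_s\,ds
\]
on every path. The state and the cost are then also defined on every path.

\subsection{The dynamics and the running cost}
The coordinate $M$ will store countably many binary digits, and $Z$ will carry them one at a time. A \emph{record} is a list
\[
r=(q,\;r^1,r^2,\dots,\;w,\;\eta,\;\tau)
\]
of points of $\cC$. The entry $q$ comes from the initial state, and $r^k$ carries the $k$th move of a game. The entry $w$ will certify that the controller has won, and $\eta,\tau$ will test the certificate. Number all digits of a record computably by $n\in\N$, and write $r_n$ for the $n$th digit.

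Each digit $n$ other than those of $q$ has a time interval $I_n$, called its \emph{slot}. Put $t_k=1-2^{-k}$ and $s_i=2+2^{-i}$.
\begin{itemize}
\item The entry $r^k$ occupies the block $[t_{k-1},t_k)$, and $w$ occupies the block $[1,2)$. In a block $[s,t)$, the $i$th digit has the slot $[t-2^{1-i}(t-s),\,t-2^{-i}(t-s))$.
\item The slots of $\eta_i$ and $\tau_i$ are the first and the second half of $[s_i,s_{i-1})$.
\end{itemize}
The slots partition $[0,3)\setminus\{2\}$. After time $2$ they occur in the order $\dots,\eta_2,\tau_2,\eta_1,\tau_1$, which has no first element. The digits of $\eta$, and those of $r^k$ for even $k$, \emph{belong to nature}. The digits of $w$ and $\tau$, and those of $r^k$ for odd $k$, \emph{belong to the controller}.

Divide $I_n$ into six consecutive half-open intervals $I_n^1,\dots,I_n^6$ of equal length. Let $\Phi_n^l$ be the function $\exp(-1/(t(1-t)))\mathbf 1_{(0,1)}(t)$, moved affinely to $I_n^l$ and normalized to have integral one. Put $\ell_n=\frac12$ for nature's digits and $\ell_n=1$ for the controller's. With sums over the digits that have a slot, define
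\begin{align*}
\alpha(t)&=\sum_n\ep_n\big(\Phi_n^1(t)+\ell_n\Phi_n^4(t)+2\Phi_n^6(t)\big),\\
\sigma_0(t)&=\sum_{n\text{ of nature}}\ep_n\sqrt{\Phi_n^3(t)},\\
g(t,z)&=\sum_nd_n\,\Phi_n^5(t)\sin^2\frac{\pi z}{2\ep_n},\\
f(t,z)&=\sum_nd_n\Big(\Phi_n^2(t)\sin^2\frac{\pi z}{2\ep_n}+\Phi_n^5(t)\sin^2\frac{\pi z}{\ep_n}\Big).
\end{align*}
Choose positive rationals, first $\ep_n$ and then $d_n$, so small that the $n$th term of each series has $C^n$ norm at most $2^{-n}$. The digits of $q$ also receive weights $d_n$, and we require $d_{n+1}\le d_n/4$ for all $n$. All four functions are then in $C_b^\infty$, and
\[
\Lambda(r)=\sum_{n\in\N}d_nr_n
\]
is a continuous injection of the compact space of records into $\R$. Set
\[
\sx(q)=\big(0,\Lambda(q,0,0,\dots)\big).
\]

For a digit $n$ of nature put $\xi_n=\int\sqrt{\Phi_n^3}\,d\beta$, again defined by integration by parts. From now on, nature's digits are the random variables
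\begin{equation}\label{digit}
r_n=\lfloor\xi_n+\tfrac12\rfloor\bmod2.
\end{equation}
They do not depend on the control, and $\xi_n$ is $\F_{\sup I_n^3}$-measurable. The next lemma says that a controller who avoids the running cost must copy nature's digits into $M$, and is free to choose her own.

\begin{lemma}\label{record}
Let the initial state be $\sx(q)$.
\begin{enumerate}[\rm(i)]
\item Suppose that each digit $r_n$ of the controller is given as an $\hF_{\inf I_n}$-measurable variable. Then there is $u\in\U$ such that $\int_0^Tf(t,Z_t)\,dt=0$ and $M_T=\Lambda(r)$ on every path.
\item Conversely, let $u\in\U$. Define the controller's digits by
\[
r_n=\lfloor Z_{t_n^*}/\ep_n+\tfrac12\rfloor\bmod2,
\]
where $t_n^*$ is the midpoint of $I_n^5$. Then $M_T=\Lambda(r)$ on every path on which $\int_0^Tf(t,Z_t)\,dt=0$ and no $\xi_n$ lies in $\Z+\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
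Under any control, $Z$ is constant on $I_n^2$ and on $I_n^5$. The running cost vanishes exactly when, for every slot, $Z/\ep_n$ is an even integer on $I_n^2$ and an integer on $I_n^5$. In that case $M$ increases during $I_n$ by $d_n$ times the parity of the second integer.

(i) Let $c_n\in(-1,1]$ be such that $Y_{\inf I_n}/\ep_n+c_n$ is even. Put $c_n'=r_n$ for the controller's digits, and $c_n'=\lfloor\xi_n+\frac12\rfloor-\xi_n$ for nature's. Define
\[
u=c_n\ \text{on }I_n^1,\qquad u=c_n'/\ell_n\ \text{on }I_n^4,\qquad u=-\tfrac12(c_n+c_n')\ \text{on }I_n^6,
\]
and $u=0$ elsewhere. Each value lies in $[-1,1]$ and is measurable at the left endpoint of its interval, so $u\in\U$. Since $\int_{I_n}\alpha u\,dt=0$ for every slot, $Z=Y$ at the start of every slot. Hence $Z/\ep_n$ is even on $I_n^2$, and on $I_n^5$ it is an integer of parity $r_n$.

(ii) Only nature's digits need attention. From $I_n^2$ to $I_n^5$, the quantity $Z/\ep_n$ changes by $\xi_n+c$ with $|c|\le\ell_n=\frac12$. This change is an integer, so it is the unique integer nearest to $\xi_n$.
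\end{proof}

We next explain how nature makes a move. If $\xi$ is centered Gaussian with variance $a\ge0$ and $W^1$ is a real Brownian motion, then
\begin{equation}\label{rho}
\rho(a):=\E\big[(-1)^{\lfloor\xi+1/2\rfloor}\big]=\operatorname{Prob}\Big(\max_{s\le a}|W^1_s|<\tfrac12\Big).
\end{equation}
Indeed, $(-1)^{\lfloor x+1/2\rfloor}$ equals $1$ on $(-\frac12,\frac12)$ and is, almost everywhere, odd about each of the points $\pm\frac12$. By the strong Markov property, the paths that reach one of these points contribute zero. Thus $\rho$ is strictly decreasing, and $0<\rho(\overline a)<1$.

Partition $\N$ computably into infinite sets $\N_0,\N_1,\dots$. For $y\in\cC$, let $F_j(y)$ be the upper limit of the averages of the digits of $y$ along $\N_j$. Define a Borel map $D:\cC\to\cC$ by
\[
D(y)_j=1\quad\Longleftrightarrow\quad F_j(y)>F_0(y),\qquad j\ge1.
\]
The \emph{play of a record} is
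\begin{equation}\label{play}
p_k=r^k\quad(k\text{ odd}),\qquad p_k=D(r^k)\quad(k\text{ even}).
\end{equation}

Call a scenario \emph{simple} if $\theta=\overline\theta$ on $[1,\infty)$ and if, on each slot $I_n\subset[0,1)$, $\theta$ is constant in time with a $\cG_{\inf I_n}$-measurable value in $\{\underline\theta,\overline\theta\}$. Let $k$ be even and let $x$ be a $\cG_{t_{k-1}}$-measurable point of $\cC$. A simple scenario \emph{sends $x$ at move $k$} if it uses $\overline\theta$ on the $i$th slot of block $k$ exactly when $i\in\N_j$ for some $j\ge1$ with $x_j=1$.

\begin{lemma}\label{send}
In a simple scenario, almost surely no $\xi_n$ lies in $\Z+\frac12$. If the scenario sends $x$ at move $k$, then $p_k=x$ almost surely.
\end{lemma}

\begin{proof}
Given $\cG_{\inf I_n}$, the variable $\xi_n$ is centered Gaussian with variance $\underline a$ or $\overline a$. This proves the first assertion. If $x$ is sent, the digits of $r^k$ are independent given $\cG_{t_{k-1}}$. By the strong law of large numbers, $F_j(r^k)=\frac12(1-\rho(\overline a))$ when $j\ge1$ and $x_j=1$. For every other $j$, including $j=0$, it equals the smaller number $\frac12(1-\rho(\underline a))$.
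\end{proof}

\subsection{The terminal cost}
Let $A\subset\cC\times\cC^{\N}$ be any analytic set. Its section $A_q$ is the winning set of the game played from $\sx(q)$. Write $r^\circ=(q,r^1,r^2,\dots,w)$ for the part of a record that is complete at time $2$. The play \eqref{play} is a Borel function of $(r^k)$. By (F1) there is therefore a $G_\delta$ set $H$ such that
\begin{equation}\label{H}
p\in A_q\quad\Longleftrightarrow\quad(q,r^1,r^2,\dots,w)\in H\ \text{ for some }w\in\cC.
\end{equation}
There are clopen sets $O_i$ such that
\begin{equation}\label{O}
r^\circ\in H\quad\Longleftrightarrow\quad r^\circ\in O_i\ \text{ for infinitely many }i.
\end{equation}
To see this, write $H=\bigcap_m\bigcup_iH_{m,i}$, with $H_{m,i}$ clopen and increasing in $i$. Let $m_i(r^\circ)$ be the largest $m\in\{0,\dots,i\}$ such that $r^\circ\in H_{l,i}$ for all $1\le l\le m$. This sequence is nondecreasing, and it is unbounded exactly on $H$. Take $O_i=\{m_i>m_{i-1}\}$.

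Let $K$ be the compact set of records that satisfy
\begin{equation}\label{K}
\tau_i\equiv\tau_{i+1}+\eta_i\pmod2\qquad\text{for every }i\text{ such that }r^\circ\notin O_i.
\end{equation}
Choose $h\in C_b^\infty(\R)$ with $h\ge0$ and zero set exactly $\Lambda(K)$. For instance, let $h$ be a sum of bump functions, with rapidly decreasing positive weights, over the rational intervals whose closures miss $\Lambda(K)$.

Equation \eqref{K} is Tsirelson's equation, with a restart at each index $i$ for which $r^\circ\in O_i$. It has solutions for every $r^\circ$ and $\eta$. The next two propositions show that an adapted measurable solution is available exactly when there are infinitely many restarts.

\begin{proposition}\label{forward}
Let the initial state be $\sx(q)$.
\begin{enumerate}[\rm(i)]
\item We have $\inf_{u\in\U}J(u)=0$.
\item For every measurable strategy there is $u\in\U$ such that, on every path, the play follows that strategy, and the total cost is zero whenever the play lies in $A_q$.
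\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix $N$. Let the controller's digits be zero, except that $\tau_i\equiv\eta_i+\dots+\eta_{N-1}\pmod 2$ for $i<N$. Apply Lemma \ref{record}(i). The congruence in \eqref{K} holds for all $i<N$. By changing only the digits $\tau_i$ with $i>N$, we can make it hold for all $i$. Hence, on every path, the distance from $M_T$ to $\Lambda(K)$ is at most the sum of the weights of these digits. This sum tends to $0$ as $N\to\infty$, and $h$ is Lipschitz.

(ii) For odd $k$, let $r^k$ be the move prescribed by the strategy. By (F1) and \eqref{H}, choose $w$ as a universally measurable function of $(r^k)_{k\ge1}$ so that $r^\circ\in H$ whenever $p\in A_q$. Let $i^+$ be the least $j\ge i$ with $r^\circ\in O_j$, and put
\[
\tau_i\equiv\sum_{i\le j<i^+}\eta_j\pmod2.
\]
Put $\tau_i=0$ if there is no such $j$. Every digit of the controller is now a universally measurable function of nature's digits from earlier slots. So Lemmas \ref{local}(i) and \ref{record}(i) apply.

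Suppose that $p\in A_q$. By \eqref{O}, $i^+$ exists for every $i$. If $r^\circ\notin O_i$, then $i^+=(i+1)^+$, which gives \eqref{K}. Thus $r\in K$ and $h(M_T)=0$.
\end{proof}

\begin{proposition}\label{backward}
If $\sx(q)$ is solvable, then some strategy in law wins $A_q$.
\end{proposition}

\begin{proof}
By Proposition \ref{forward}(i) there is $u\in\U$ with $J(u)=0$. Let $r$ be its record, as in Lemma \ref{record}(ii), and let $p$ be the play of $r$. Define $\cL$ to be the set of laws of $p$ in simple scenarios.

\smallskip
\emph{Step 1: every $\lambda\in\cL$ is carried by $A_q$.}
Fix a simple scenario. By Lemma \ref{scenario} its law belongs to $\cP$, so the total cost vanishes almost surely. Lemmas \ref{record}(ii) and \ref{send} and the injectivity of $\Lambda$ give $r\in K$ almost surely. By \eqref{H} and \eqref{O}, it remains to show that for each $i_0$ the event
\[
E=\{r^\circ\notin O_i\text{ for all }i\ge i_0\}
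\]
is null.

A digit $r_n$ of the controller is $\hF_{t_n^*}$-measurable, and $t_n^*<\sup I_n$. By Lemma \ref{local}(ii), every digit with a slot is thus $\cG_{\sup I_n}$-measurable. In particular $E\in\cG_2$, and $\tau_{l+1}$ is $\cG_{s_l}$-measurable. Since $\theta=\overline\theta$ after time $1$, the digit $\eta_i$ is a function of the increments of $W$ on $[s_i,s_{i-1}]$, and $\E[(-1)^{\eta_i}]=\rho(\overline a)$.

Put $S=\mathbf 1_E(-1)^{\tau_{i_0}}$ and $\cH_m=\cG_2\vee\sigma(W_t-W_{s_m}:t\ge s_m)$. For $l>m\ge i_0$, equation \eqref{K} gives
\[
S=\Big(\mathbf 1_E\,(-1)^{\tau_{l+1}}\prod_{i=i_0}^m(-1)^{\eta_i}\Big)\prod_{i=m+1}^l(-1)^{\eta_i}.
\]
The factor in parentheses is measurable for $\cG_{s_l}\vee\cH_m$. The last product is independent of this $\sigma$-algebra and has mean $\rho(\overline a)^{l-m}$. Hence $|\E[S\mid\cH_m]|\le\rho(\overline a)^{l-m}$. Letting $l\to\infty$ gives $\E[S\mid\cH_m]=0$. Since $W$ is continuous at time $2$, the $\sigma$-algebras $\cH_m$ increase to $\cG_\infty$. Martingale convergence yields $S=0$, so $E$ is null.

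\smallskip
\emph{Step 2: property {\rm(L1)}.}
Let $\lambda$ come from a simple scenario with law $\PP$, let $k$ be even, and let $\kappa$ be a kernel. Apply Lemma \ref{local}(ii) to each digit of the controller in the first $k-1$ blocks. This gives an $\F_{t_{k-1}}$-measurable map $\overline p$ such that
\[
(p_1,\dots,p_{k-1})=\overline p\qquad\PP'\text{-a.s.}
\]
for every $\PP'\in\cP$ that agrees with $\PP$ on $\F_{t_{k-1}}$.

Add an independent uniform coordinate $\zeta'$ to $\zeta$. Let $x$ be a Borel function of $(\overline p,\zeta')$ whose conditional law given $\overline p$ is $\kappa(\overline p,\cdot)$. Form a new simple scenario that keeps $\theta$ before $t_{k-1}$, sends $x$ at move $k$, and uses $\overline\theta$ afterwards. Its law $\PP'$ belongs to $\cP$ and agrees with $\PP$ on $\F_{t_{k-1}}$. By Lemma \ref{send}, its first $k$ moves equal $(\overline p,x)$ almost surely. They have law $\lambda|_{k-1}\otimes\kappa$.

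\smallskip
\emph{Step 3: property {\rm(L2)}.}
Carry out Step 2 with $x$ a function of $\zeta'$ alone, of law $\nu$, and let $\PP'$ be the resulting law. Let $\PP_x$ be the law obtained by sending the constant $x$ instead. Then $(\PP_x)$ is a Borel family and $\PP'=\int\PP_x\,\nu(dx)$.

The whole play $p$ agrees with a Borel map $\widetilde p:\Omega\to\cC^{\N}$ outside a Borel $\PP'$-null set. This set is $\PP_x$-null for $\nu$-almost every $x$. Let $\lambda_x$ be the law of $\widetilde p$ under $\PP_x$. For $\nu$-almost every $x$ it is the law of $p$ under $\PP_x$. For these $x$ we have $\lambda_x\in\cL$ and, by Step 2, $\lambda_x|_k=\lambda|_{k-1}\otimes\delta_x$. Finally, $\int\lambda_x\,\nu(dx)$ is the law of $p$ under $\PP'$, so it belongs to $\cL$.
\end{proof}

\subsection{The choice of the game}
We now specify $A$. For $q\in\cC$, the set $A_q$ consists of the plays that the controller wins under the following rules.
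\begin{itemize}
\item[(R1)] If $p_2\ne p_1$ or $p_4=0$, the controller wins. The move $p_3$ is ignored.
\item[(R2)] Otherwise $p_4=\langle j,x\rangle$ is nature's \emph{question}. The \emph{verdict} $v$ equals $1$ if $j\in\mathsf D$ or $p_4=q$. In all other cases $v$ is the first digit of $p_5$. After move $5$, the controller's \emph{claim} is $\varphi_j(x)$ if $v=1$, and $\neg\varphi_j(x)$ if $v=0$.
\item[(R3)] A claim $\exists y\,\psi$ is replaced at the next odd move $k$ by $\psi$ with $y=p_k$. A claim $\forall y\,\psi$ is replaced in the same way at the next even move. Other moves leave the claim unchanged. After finitely many moves the claim has rank $0$, and the controller wins if and only if it is true.
\end{itemize}
Thus the controller must assert $q$ and every instance of PD, and she chooses her answer to any other question. The first two moves serve only to give each single prior an optimal control. The set $A$ is Borel, since for each of the countably many pairs $(j,v)$ the winning condition is Borel.

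\begin{proposition}\label{truth}
For $q\in\cC$, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item {\rm PD} holds, and $q$ is $0$ or true.
\item Some measurable strategy wins $A_q$.
\item The state $\sx(q)$ is solvable.
\item Some strategy in law wins $A_q$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b). By (F2), each formula defines a universally measurable set. Also by (F2), each formula $\exists y\,\psi$ has a function with projective graph that selects a witness whenever there is one. Extend this function by $0$. It is universally measurable, because its preimages of open sets are projective. Let the controller play the truth value of the question as the first digit of $p_5$, use these functions for existential claims, and play $0$ otherwise. By (a) and \eqref{PD}, her first claim is true. Each later claim is then true as well, so she wins.

The implications (b)$\Rightarrow$(c) and (c)$\Rightarrow$(d) are Propositions \ref{forward}(ii) and \ref{backward}.

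(d)$\Rightarrow$(a). Let $\cL$ win $A_q$. We prove the following three statements by induction on $n$. In them, $\mathbf x$ denotes the list of free variables of a formula.
\begin{itemize}
\item[$(M_n)$] Every formula of rank at most $n$ defines a universally measurable set.
\item[$(W_n)$] Let $\varphi(\mathbf x)=\exists y\,\psi(\mathbf x,y)$ have rank at most $n$, and let $\nu$ be a Borel law for $\mathbf x$. There is a Borel kernel $\kappa$ such that, $\nu\otimes\kappa$-almost surely, $\varphi(\mathbf x)$ implies $\psi(\mathbf x,y)$.
\item[$(T_n)$] Under every $\lambda\in\cL$, almost surely, every claim of rank at most $n$ that occurs in the play is true.
\end{itemize}
For $n=0$, the first statement holds because arithmetical sets are Borel, and the second is vacuous. The third holds because $\lambda(A_q)=1$. Assume all three for $n$.

\smallskip
\emph{Step 1: the verdict on a fixed question of rank $n+1$ is correct.}
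Let $\varphi_j(x)=\exists y\,\psi(x,y)$ have rank $n+1$. Fix $x\in\cC$, and let $\lambda\in\cL$ be such that $p_2=p_1$ and $p_4=\langle j,x\rangle$ almost surely. We show that
\begin{equation}\label{verdict}
\lambda(v=1)=\begin{cases}1&\text{if }\varphi_j(x)\text{ holds},\\0&\text{otherwise.}\end{cases}
\end{equation}
On $\{v=1\}$ the claim after move $7$ is $\psi(x,p_7)$, which is almost surely true by $(T_n)$. So $\lambda(v=1)=0$ if $\varphi_j(x)$ is false. If $\varphi_j(x)$ is true, choose one witness $y_0$. By (L1), there is $\lambda'\in\cL$ with $\lambda'|_6=\lambda|_5\otimes\delta_{y_0}$. Under $\lambda'$, the claim after move $6$ on $\{v=0\}$ is $\neg\psi(x,y_0)$, which is false. By $(T_n)$ we get $\lambda(v=0)=\lambda'(v=0)=0$.

\smallskip
\emph{Step 2: $(M_{n+1})$ and $(W_{n+1})$.}
Interleaving digits merges several free variables into one without changing the rank. Complementation preserves measurability. It is therefore enough to treat formulas $\varphi_j$ as in Step 1.

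By (L1) at move $2$, there is $\lambda^0\in\cL$ under which $p_2=p_1$ almost surely. Let $\nu$ be a Borel probability on $\cC$. Apply (L2) at move $4$ to $\lambda^0$ and to the image of $\nu$ under $x\mapsto\langle j,x\rangle$. We obtain a Borel family $(\lambda_x)$ with
\[
\overline\lambda:=\int\lambda_x\,\nu(dx)\in\cL,
\]
and Step 1 applies to $\lambda_x$ for $\nu$-almost every $x$. By \eqref{verdict}, the indicator of $\{x:\varphi_j(x)\}$ agrees $\nu$-almost everywhere with the Borel function $x\mapsto\lambda_x(v=1)$. Since $\nu$ is arbitrary, this proves $(M_{n+1})$.

Under $\overline\lambda$ the parameter $x$ of the question has law $\nu$, and almost surely $\varphi_j(x)$ implies $v=1$. By $(T_n)$, almost surely $v=1$ implies $\psi(x,p_7)$. The set $\{(x,y):\varphi_j(x)\text{ and }\neg\psi(x,y)\}$ is universally measurable by $(M_{n+1})$, so it is null for the law of $(x,p_7)$. A regular conditional law $\kappa$ of $p_7$ given $x$ now gives $(W_{n+1})$.

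\smallskip
\emph{Step 3: $(T_{n+1})$.}
Let $\lambda\in\cL$. It suffices to work on each of the countably many events $E$ on which $p_2=p_1$ and the pair $(j,v)$ has a fixed value. Such an event depends on the first five moves, and we may assume $\lambda(E)>0$. On $E$ the successive claims are given by fixed formulas and are replaced at fixed moves. Suppose that a claim $\varphi(\mathbf x)$ of rank $n+1$ is replaced at move $k$ by $\psi(\mathbf x,p_k)$. Then $\mathbf x$ is a Borel function of the first $k-1$ moves.

If $\varphi=\exists y\,\psi$, then $\psi(\mathbf x,p_k)$ holds almost surely on $E$ by $(T_n)$, and so does $\varphi(\mathbf x)$.

If $\varphi=\forall y\,\psi$, then $k$ is even. Apply $(W_{n+1})$ to $\exists y\,\neg\psi$ and to the law of $\mathbf x$ under $\lambda(\,\cdot\mid E)$, and let $\kappa$ be the resulting kernel. By (L1), there is $\lambda'\in\cL$ with $\lambda'|_{k-1}=\lambda|_{k-1}$ under which $p_k$ has conditional law $\kappa(\mathbf x,\cdot)$ on $E$. By the choice of $\kappa$, $\lambda'$-almost surely on $E$, $\psi(\mathbf x,p_k)$ implies $\varphi(\mathbf x)$. By $(T_n)$, $\psi(\mathbf x,p_k)$ holds $\lambda'$-almost surely on $E$. Hence $E\cap\{\neg\varphi(\mathbf x)\}$ is $\lambda'$-null. By $(M_{n+1})$ this event is given by a universally measurable set of the first $k-1$ moves, so it is also $\lambda$-null. The induction is complete.

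\smallskip
\emph{Step 4: conclusion.}
Let $\langle j,x\rangle$ be a question with $j\in\mathsf D$ or $\langle j,x\rangle=q$. By (L1), there is $\lambda\in\cL$ under which $p_2=p_1$ and $p_4=\langle j,x\rangle$ almost surely. By (R2) the first claim is $\varphi_j(x)$. It is true by $(T_n)$, where $n$ is its rank. Together with \eqref{PD}, this gives (a).
\end{proof}

\begin{remark}
Steps 1--3 do not use the set $\mathsf D$. If $\mathsf D$ is replaced by the empty set, the rules make no reference to determinacy. Solvability of the resulting smooth problem from the origin still follows from PD, and it still implies that every projective set is Lebesgue measurable.
\end{remark}

\noindent{\bf Proof of Theorem \ref{main}.}
Take $\alpha,\sigma_0,g,f$ and $\sx(\cdot)$ from Section 4.1, and take the function $h$ of Section 4.2 for the set $A$ defined by (R1)--(R3). None of these objects depends on $G$. Proposition \ref{truth} gives the equivalences in (ii) and (iii). The second coordinate of $\sx(\langle j,0\rangle)$ is a single weight $d_n$, so it is rational. The barycenter of a minimizer is a strict minimizer.

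For (i), both infima are zero by Proposition \ref{forward}(i). Fix $\PP\in\cP$. By \eqref{digit} and \eqref{play}, the move $p_2$ is a Borel function of the path and does not depend on the control. Its law under $\PP$ has at most countably many atoms, so there is $y\in\cC$ with $\PP(p_2=y)=0$. Apply Proposition \ref{forward}(ii) to the strategy that always plays $y$. By (R1), the play lies in $A_q$ with $\PP$-probability one. The resulting control satisfies $J^{\PP}(u)=0$.

It remains to check that the data can be chosen computable. The numbers $\ep_n$ and $d_n$ can be computed from explicit bounds on the derivatives of the bump functions, and the four series converge at the rate $2^{-n}$. The map $D$ and the set $\mathsf D$ are arithmetical, and satisfaction of arithmetical formulas is a lightface $\Delta^1_1$ relation. So the left side of \eqref{H} is lightface $\Sigma^1_1$. By the normal form for such sets \cite[Chapters 3 and 4]{Mo}, we may take $H$ to be lightface $\Pi^0_2$; the integer sequence in the normal form is coded by a point $w\in\cC$ with infinitely many ones. The clopen sets $H_{m,i}$ and $O_i$ then form computable sequences.

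Let $K_N$ be the clopen set of records that satisfy \eqref{K} for $i\le N$. By compactness, a closed rational interval misses $\Lambda(K)$ exactly when it has positive distance from some $\Lambda(K_N)$. These intervals can therefore be enumerated by an algorithm. Give the $m$th bump function in the definition of $h$ a computable positive weight for which its $C^m$ norm is at most $2^{-m}$. Then $h$ is computable. \qed

\end{document}
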